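# On the error distribution of the crude random search

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trial function of the maximum-norm type is maximized over the unit cube by means of $N$ independent uniform random points. The function depends equally on $m$ variables and not at all on the others, and its maximum point is uniformly distributed. Sobol' and Bakin proved that the scaled error has a Weibull limit law. Here their theorem is deduced from one elementary inequality and the area of a strip in the unit square. The proof needs neither a partition of the cube nor a passage to the limit under the integral sign, and it gives an explicit remainder.

*Keywords:* Crude search; Random search; Nearest neighbour distance; Weibull distribution

## 1. Introduction

A crude search with $N$ points in an $n$-dimensional cube has, in general, an error of order $N^{-1/n}$. If only $m$ of the variables matter, the order $N^{-1/m}$ can be attained. In [6] Sobol' and Bakin studied this effect on trial functions with a random maximum point. Their principal analytical result [6, Theorem 5] states that for uniform random searching points the scaled error has the limit distribution function $1-\exp(-z^m)$.

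In [6] the error probability is written as an $m$-fold integral of a piecewise defined function. The region of integration is reduced by symmetry and cut into $2^m$ parts. One part is evaluated and the others are estimated.

The same law is known for nearest neighbour distances and random quantizers; see [2, Chapter 2], [4, Section 9] and [5, Lemma 1]. The simplest earlier proof known to us is the one that [5] traces back to Zador [7]. One fixes an interior point of the cube, waits until the shrinking ball around it lies inside the cube, and finds the conditional limit. This limit is then integrated by the bounded convergence theorem. Thus both proofs separate the balls that meet the boundary from those that do not, and must then dispose of the former.

The present paper removes this step. The probability $p$ that one searching point falls into the ball never exceeds the full volume $v$ of the ball. Therefore the mean of $|v-p|$ is just $v$ minus the mean of $p$, and the mean of $p$ can be written down exactly. This one number suffices to prove the theorem of [6] in full, with a remainder (Section 3). Section 4 shows that for $m\geqslant2$ the order of the remainder is exact.

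The ingredients are classical. Conditioning on the maximum point is common to all the proofs. The mean of $p$ appears in [5, Eq. (3.10)] in an approximation that is tested numerically. Comparing a mixture with a single law through the mean deviation of the parameter is a familiar device in Poisson approximation [1]. Our contribution is only the observation that together they prove the limit theorem with no analysis of the boundary.

## 2. Trial functions

We keep the notation of [6]. In particular, $I=[0,1]$, and $M$ denotes expectation. Fix integers $1\leqslant m\leqslant n$ and put

$$\rho(x,y)=\max_{1\leqslant j\leqslant m}|x_j-y_j|,\qquad x,y\in I^n.$$

The trial function is $f(x,\xi)=-\rho(x,\xi)$, where $\xi$ is uniformly distributed in $I^n$. Its maximum is zero, so a search over the net $x^{(1)},\ldots,x^{(N)}$ has the error

$$R(\xi)=\min_{1\leqslant k\leqslant N}\rho(x^{(k)},\xi).$$

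The scaled error is

$$\eta=R(\xi)/c_N,\qquad c_N=1/(2N^{1/m}).$$

This is the variable (6) of [6] for the constants $L_1=\cdots=L_m=1$, $L_{m+1}=\cdots=L_n=0$, which are the ones assumed in Theorem 5 there.

## 3. Random nets

**Theorem 1.** *Let $\xi,x^{(1)},\ldots,x^{(N)}$ be independent and uniformly distributed in $I^n$, and let $\eta$ be defined as in Section 2. If $z\geqslant0$ and $N\geqslant z^m$, then*

$$0\leqslant P\{\eta\geqslant z\}-\left(1-\frac{z^m}{N}\right)^N\leqslant\frac{m\,z^{m+1}}{4N^{1/m}}.\tag{1}$$

*Consequently,*

$$\lim_{N\to\infty}P\{\eta<z\}=1-\exp(-z^m),\qquad 0\leqslant z<\infty.\tag{2}$$

**Proof.** Put $t=c_Nz\leqslant\frac12$ and $v=(2t)^m=z^m/N$. Let $p=P\{\rho(x^{(1)},\xi)<t\mid\xi\}$. Then $p\leqslant v$, since $v$ is the volume of an $m$-dimensional cube of side $2t$. By independence, $P\{\eta\geqslant z\}=M[(1-p)^N]$.

The $m$ pairs $(x^{(1)}_j,\xi_j)$ are independent and uniform in the unit square, where the strip $|x-y|<t$ has area $1-(1-t)^2$. Hence

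$$Mp=(2t-t^2)^m=v(1-t/2)^m\geqslant v(1-mt/2).\tag{3}$$

The derivative of $(1-u)^N$ on $I$ lies between $-N$ and $0$, so

$$0\leqslant(1-p)^N-(1-v)^N\leqslant N(v-p).\tag{4}$$

Take expectations in (4). By (3), the right-hand side has mean at most $Nv\,mt/2=mz^{m+1}/(4N^{1/m})$. This is (1), and (2) follows because $(1-z^m/N)^N\to\exp(-z^m)$. □

**Remark.** Zador's argument is also short, and it extends to other norms and densities. The gain over it lies in the means used rather than in the number of lines. Inequality (4) holds for every $\xi$, so there is no exceptional set and no threshold for $N$ that depends on $\xi$. No convergence theorem for integrals is invoked.

The limits of the mean and of the standard deviation are stated in [6, Corollary 6] without a separate proof. They require a tail estimate in addition to (2), and we supply the standard one for completeness. More general results on such moments can be found in [3, 4].

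**Corollary 2.** *Under the assumptions of Theorem 1, $M\eta^r\to\Gamma(1+r/m)$ as $N\to\infty$ for every $r>0$. In particular,*

$$M\eta\to\Gamma\left(1+\frac1m\right),\qquad\sigma(\eta)\to\left(\Gamma\left(1+\frac2m\right)-\Gamma^2\left(1+\frac1m\right)\right)^{1/2}.$$

**Proof.** Define $t$ and $p$ as above, now for any $z\geqslant0$. If $t\leqslant1$, the interval $(\xi_j-t,\xi_j+t)\cap I$ has length $\min(t,\xi_j)+\min(t,1-\xi_j)\geqslant t$. Thus $p\geqslant t^m$ and

$$P\{\eta\geqslant z\}\leqslant\exp(-Nt^m)=\exp(-(z/2)^m).$$

If $t>1$, the probability is zero and the same bound holds. By (2) and dominated convergence,

$$M\eta^r=\int_0^\infty rz^{r-1}P\{\eta\geqslant z\}\,\mathrm dz\ \to\ \int_0^\infty rz^{r-1}\exp(-z^m)\,\mathrm dz=\Gamma\left(1+\frac rm\right).\qquad\square$$

## 4. Error distributions at finite $N$

In [6, Section 9] the computed histograms were seen to depart from the limit law as $m$ grows, and this was attributed to an omitted term $O(N^{-1/m})$. Formula (3) shows that a term of this order is indeed present.

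**Corollary 3.** *Under the assumptions of Theorem 1, fix $m\geqslant2$ and $z>0$. As $N\to\infty$, the lower and upper limits of*

$$N^{1/m}\bigl(P\{\eta\geqslant z\}-\exp(-z^m)\bigr)$$

*lie between $\frac14mz^{m+1}\exp(-z^m)$ and $\frac14mz^{m+1}$.*

**Proof.** Let $N>z^m$. For $p\leqslant u\leqslant v$ the derivative of $(1-u)^N$ is at most $-N(1-v)^{N-1}$. So the zero in (4) may be replaced by $N(1-v)^{N-1}(v-p)$. Taking expectations and using the exact value of $Mp$, we obtain

$$P\{\eta\geqslant z\}-(1-v)^N\geqslant(1-v)^{N-1}z^m\bigl[1-(1-t/2)^m\bigr].$$

Here $(1-v)^{N-1}\to\exp(-z^m)$, and the bracket is asymptotically equal to $mt/2=mz/(4N^{1/m})$. The estimate from above is (1). Finally, $(1-v)^N=\exp(-z^m)+O(1/N)$, and $1/N=o(N^{-1/m})$ because $m\geqslant2$. □

**Remark.** In our setting the approximation proposed in [5, Eq. (3.10)] reads $P\{\eta\geqslant z\}\approx(1-Mp)^N$. By $Mp\leqslant v$ and Jensen's inequality, for $N\geqslant z^m$ we have

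$$(1-v)^N\leqslant(1-Mp)^N\leqslant P\{\eta\geqslant z\}.$$

Hence the error of that approximation also obeys the bound (1).
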